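# The Price of Embedding Inference: Worst-Case Hamming Loss of Ball Models under Label Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Implication and exclusion constraints among $\ell$ labels can be enforced without inference by representing labels as nested and disjoint Euclidean balls. We determine what this guarantee costs in the worst case, allowing any dimension and any embedding of the inputs. For implication graphs of fixed height $h$, the worst-case Hamming loss tends to exactly $\frac12-\frac1{2h}$ as $\ell\to\infty$. When exclusions are allowed, it tends to exactly $\frac12-\frac1{4h}$. The same score model, used with inference, has zero loss. For unrestricted height, the worst-case advantage over coin flipping lies between $\Omega(1/\sqrt{\log\ell})$ and $O(\sqrt{\log\log\ell/\log\ell})$. The convex constraints of Mirzazadeh, Ravanbakhsh, Ding and Schuurmans attain all our positive guarantees when their free parameter is large. Hence no other way of arranging the balls improves the limiting worst-case loss.

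## 1 Introduction

Labels in a multilabel problem often obey known logical relations: one label may imply another, or two may exclude each other. Such relations can be imposed by inference at prediction time [1]. Mirzazadeh et al. [2] showed how to build them into the score model instead. Each label becomes a ball, and convex constraints make the balls nested or disjoint as required, so that independent thresholding always produces a legal labelling. The hyperbolic model of Xiong et al. [3] also imposes containment and disjointness on Euclidean balls.

The constraints of [2] are only sufficient conditions. One might hope that weaker constraints, more dimensions or better features would recover the accuracy of inference. We show that in the worst case they cannot. With only two levels of implications, every consistent ball model can be forced to get almost a quarter of the labels wrong on noise-free data. With many levels, it can be forced arbitrarily close to coin flipping. We find the exact limiting loss for every height, and show that the original constraints already achieve it.

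The closest earlier results concern exact representation. Felsner, Fishburn and Trotter [4] proved that some finite partial orders are not containment orders of balls in any dimension. Meyer [5] recently gave the first explicit example, the Boolean lattice on six elements. Schockaert [6] showed that several embedding schemes based on pooling cannot capture certain sets of rules. Obstructions of this kind force some error, but leave open whether a model can always be right on nearly every label. A collapse to chance accuracy is known for triplet embeddings [7], but it is caused by insufficient dimension. Our bounds hold in all dimensions and, for each fixed height, are asymptotically tight.

The main step is a reduction from geometry to combinatorics. On many independent copies of a hierarchy, a ball model does essentially no better than a fixed series-parallel order that extends the hierarchy. The reduction uses the terminal dimension reduction theorem of Narayanan and Nelson [8]. We then show that series-parallel orders cannot approximate random monotone functions on the middle layers of a Boolean lattice.

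All results concern what a model can represent. We do not address optimization or sample complexity. The hard hierarchies are very large and their labels have many parents, so the lower bounds do not apply to tree taxonomies.

## 2 Background

A *HEX graph* $G$ on $\ell$ labels consists of a strict partial order $\prec$ and a set of *exclusions*, which are pairs of distinct labels. A labelling $\mathbf y\in\{0,1\}^\ell$ is *legal* if $y_a\le y_b$ whenever $a\prec b$, and $y_ay_b=0$ for each exclusion $\{a,b\}$. Let $\mathcal Y$ be the set of legal labellings. The *height* of $G$ is the number of labels in a longest chain of $\prec$. A *hierarchy* is a HEX graph with no exclusions.

A *ball model* scores an embedded input $\mu\in\mathbb R^d$ by

$$s_a(\mu)=\gamma_a-\|\mu-\nu_a\|^2 \tag{1}$$

and predicts $\hat y_a(\mu)=1$ exactly when $s_a(\mu)\ge0$. Each label thus occupies a closed, possibly empty, ball. The model is *consistent* if $\hat{\mathbf y}(\mu)$ is legal for every $\mu\in\mathbb R^d$. Equivalently, implications give nested balls and exclusions give disjoint balls.

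The semidefinite score model of [2] has the form (1), with $\mu=U\phi(\mathbf x)$ for a feature map $\phi$. For parameters $\alpha>0$ and $\delta\ge0$, Theorems 3 and 4 of [2] ensure consistency through the constraints

$$\gamma_a+\delta+(1+\alpha)\|\nu_a-\nu_b\|^2\le\gamma_b-\delta\qquad\text{for }a\prec b, \tag{2}$$

$$(\alpha/2)^2\|\nu_a-\nu_b\|^2\ge\gamma_a+\delta\qquad\text{for }a\prec b, \tag{3}$$

$$\tfrac12\|\nu_a-\nu_b\|^2>\gamma_a+\gamma_b+2\delta\qquad\text{for exclusions }\{a,b\}. \tag{4}$$

Any other condition on this score model that guarantees legal predictions for all feature vectors also yields a consistent ball model: intersect the balls with the range of $U$.

**Measuring the Loss** Let $\Delta(\mathbf y,\mathbf z)$ be the fraction of labels on which $\mathbf y$ and $\mathbf z$ differ. For a distribution $D$ on $\mathcal Y$, define

$$\operatorname{err}(G,D)=\min\ \mathbb E_{\mathbf y\sim D}\,\Delta\big(\mathbf y,\hat{\mathbf y}(\mu(\mathbf y))\big),$$

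where the minimum is over all dimensions $d$, all consistent ball models and all maps $\mu:\mathcal Y\to\mathbb R^d$. The embedding is allowed to see the correct answer. A lower bound on $\operatorname{err}$ therefore applies to every input space and every feature map.

Under the same convention, inference has zero loss. Take $\mu=2\mathbf y-\mathbf 1$, $\nu_a=\mathbf e_a$ and $\gamma_a=\ell+1$. Then $s_a=2(2y_a-1)$, and $\mathbf y$ is the unique legal maximizer of $\mathbf z\mapsto\sum_az_as_a$. So $\operatorname{err}$ measures the cost of requiring consistency on the whole space.

Call $1-2\operatorname{err}(G,D)$ the *advantage*. Let $A_{\rm hier}(\ell,h)$ be its infimum over all hierarchies with $\ell$ labels and height at most $h$, and all $D$. Define $A_{\rm hex}(\ell,h)$ likewise for HEX graphs. Logarithms are natural unless indicated.

**Theorem 1** *There is an absolute constant $c>0$, and for every $\varepsilon>0$ a constant $C_\varepsilon$, such that for all $\ell\ge16$ and $h\ge1$,*

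$$\max\Big\{\frac1h,\frac c{\sqrt{\log\ell}}\Big\}\le A_{\rm hier}(\ell,h)\le\frac{1+\varepsilon}h+C_\varepsilon\sqrt{\frac{\log\log\ell}{\log\ell}},$$

$$\max\Big\{\frac1{2h},\frac c{\sqrt{\log\ell}}\Big\}\le A_{\rm hex}(\ell,h)\le\frac{1+\varepsilon}{2h}+C_\varepsilon\sqrt{\frac{\log\log\ell}{\log\ell}}.$$

*The advantages on the left are achieved by models satisfying (2)–(4), for any $\delta\ge0$ and all $\alpha$ sufficiently large in terms of $\ell$.*

Letting $\ell\to\infty$ and then $\varepsilon\to0$ gives the limiting losses $\frac12-\frac1{2h}$ and $\frac12-\frac1{4h}$. Section 3 proves the left inequalities, and Sections 4 and 5 prove the right ones.

## 3 Constructing Consistent Predictors

### 3.1 Grouped Predictors

A *grouped predictor* partitions the labels into sets $V_0$, $V_1$ and groups $\Gamma_1,\dots,\Gamma_g$, with a representative $a_i\in\Gamma_i$. It predicts $0$ on $V_0$, $1$ on $V_1$, and $y_{a_i}$ throughout $\Gamma_i$. It is *admissible* if:

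- every implication $a\prec b$ has $a\in V_0$, or $b\in V_1$, or both labels in one group;
- every exclusion has a label in $V_0$.

**Lemma 2** *For any $\delta\ge0$ and all $\alpha$ sufficiently large in terms of $\ell$, each admissible grouped predictor is realized by a ball model satisfying (2)–(4).*

*Proof:* It suffices to satisfy the constraints strictly with $\delta=0$. Multiplying all vectors by a large $\lambda$, and all $\gamma_a$ by $\lambda^2$, then accommodates any $\delta$.

Number the labels $1,\dots,\ell$ so that $a\prec b$ implies $a<b$. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_g$ and put $\mu(\mathbf y)=\sum_{i=1}^g(2y_{a_i}-1)\mathbf e_i$. For $a\in\Gamma_i$ set

$$\nu_a=\mathbf e_i+a\,\alpha^{-3/4}\mathbf e_0,\qquad\gamma_a=g+a/\ell.$$

As $\alpha\to\infty$, the value $\|\mu-\nu_a\|^2$ tends to $g-1$ if $y_{a_i}=1$ and to $g+3$ otherwise. So these labels are predicted as intended. For $a\prec b$ in one group, $\|\nu_a-\nu_b\|^2$ lies in $[\alpha^{-3/2},\ell^2\alpha^{-3/2}]$ and $\gamma_b-\gamma_a\ge1/\ell$. Hence (2) and (3) hold strictly for large $\alpha$.

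Admissibility makes $V_1$ upward closed and $V_0$ downward closed. Place the labels $b\in V_1$ next, in increasing order. Choose $\nu_b$ so far from the earlier centers that (3) holds strictly. Then choose $\gamma_b$ so large that (2) holds strictly and the ball contains every $\mu(\mathbf y)$.

Finally place the labels $a\in V_0$ in decreasing order, with $\nu_a=0$. Every constraint between $a$ and a label already placed is an exclusion or has $a$ as its premise. All of these hold strictly once $\gamma_a<0$ is sufficiently negative. ∎

In the rest of this section, $p_a=\Pr_D[y_a=1]$ and $v_a=p_a-\frac12$. An implication $a\prec b$ gives $v_a\le v_b$, and an exclusion gives $v_a+v_b\le0$. We construct random admissible predictors and bound the expected error of each label. Some outcome of the construction then achieves the bound on average over the labels.

### 3.2 Bounded Height

**Theorem 3** *If $G$ has height at most $h$, some admissible grouped predictor has loss at most $\frac12-\frac1{4h}$. If $G$ is a hierarchy, the bound improves to $\frac12-\frac1{2h}$.*

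*Proof:* First suppose there are no exclusions. For $p\in[0,1]$ and $q=1-p$, let

$$Z=\sum_{i=1}^hp^{h-i}q^{i-1},\qquad F_j(p)=\frac1Z\sum_{i=1}^jp^{h-i}q^{i-1}\quad(0\le j\le h).$$

The value $F_j(p)$ is nondecreasing in $j$. It is also nondecreasing in $p$. Indeed, for $0<j<h$ and $\omega=q/p$, the ratio $(1-F_j)/F_j=\sum_{i>j}\omega^{i-j}\big/\sum_{i\le j}\omega^{i-j}$ increases with $\omega$.

Let $j(a)$ be the size of a longest chain whose top is $a$. Draw $u$ uniformly from $(0,1)$. Put $a$ in $V_1$ if $u\le F_{j(a)-1}(p_a)$, in $V_0$ if $u>F_{j(a)}(p_a)$, and in its own group otherwise. If $a\prec b$ and $a\notin V_0$, then $u\le F_{j(a)}(p_a)\le F_{j(b)-1}(p_b)$, so $b\in V_1$. The predictor is therefore admissible.

For $p=p_a$ and $j=j(a)$, the expected error on $a$ is

$$p(1-F_j)+qF_{j-1}=\frac SZ,\qquad\text{where }S=\sum_{i=1}^{h-1}p^{h-i}q^i.$$

We have $Z=(p+q)Z=p^h+q^h+2S$. Summing the inequalities $p^{h-i}q^i+p^iq^{h-i}\le p^h+q^h$ gives $2S\le(h-1)(Z-2S)$. Thus $S/Z\le\frac12-\frac1{2h}$.

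Now allow exclusions. Independently draw $\mathbf y'\sim D$ and a threshold $\tau\in(0,\frac12]$ with

$$\Pr[\tau>x]=\frac{\max\{0,1-2hx\}}{1-2x}\qquad(0\le x<\tfrac12).$$

Set $z_a=1$ if $v_a\ge\tau$, set $z_a=0$ if $v_a\le-\tau$, and set $z_a=y'_a$ otherwise. The inequalities on the $v_a$ and the legality of $\mathbf y'$ show that $\mathbf z$ is legal. By the choice of $\tau$, the probability $\pi_a=\Pr[z_a=1]$ equals $\frac12+hv_a$ clipped to $[0,1]$.

Take the predictor above and move every label with $z_a=0$ into $V_0$. Since $\mathbf z$ is legal, the result is admissible. Its expected error on $a$ is at most

$$(1-\pi_a)p_a+\pi_a\Big(\frac12-\frac1{2h}\Big).$$

If $|v_a|\le\frac1{2h}$, this equals $\frac12-\frac1{4h}-hv_a^2$. Otherwise it is at most $\frac12-\frac1{2h}$. ∎

### 3.3 Arbitrary Height

**Theorem 4** *For every HEX graph with $\ell\ge16$ labels and every $D$, some admissible grouped predictor has loss at most $\frac12-\Omega(1/\sqrt{\log\ell})$.*

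*Proof:* Draw $N=2r-1\ge17$ independent labellings from $D$. The *trace* of label $a$ is its vector of $N$ values, and $w_a$ is the number of ones in the trace. Put $V_0=\{a:w_a<r\}$ and $V_1=\{a:w_a>r\}$. Group the remaining labels by their traces.

If $a\prec b$, $w_a\ge r$ and $w_b\le r$, the two traces coincide. An exclusion has $w_a+w_b<2r$. So the predictor is admissible.

Except with probability $\ell^2(7/8)^N$, any two labels with the same trace disagree under $D$ with probability at most $1/8$. Compare our predictor with the rule that predicts $1$ exactly when $w_a\ge r$. That rule has expected error $\frac12-|v_a|(1-2\zeta_a)$, where $\zeta_a$ is the probability that the sample majority is the less likely value (take $\zeta_a=\frac12$ if $v_a=0$). Since $N$ is odd, $\zeta_a\le\frac12$, and Hoeffding's inequality gives $\zeta_a\le e^{-2Nv_a^2}$.

The two rules differ only when $w_a=r$. Our expected error on $a$ is therefore at most

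$$\tfrac12-|v_a|(1-2\zeta_a)-\Pr[w_a=r]\big(\tfrac78-p_a\big)+\ell^2(7/8)^N. \tag{5}$$

*Case 1:* $|v_a|\le N^{-1/2}$. Then $p_a\in[\frac14,\frac34]$ and

$$\Pr[w_a=r]=\binom Nr2^{-N}\cdot2p_a(1-4v_a^2)^{r-1}=\Omega(N^{-1/2}).$$

*Case 2:* $N^{-1/2}<|v_a|\le\frac38$. The first subtracted term in (5) is at least $0.7N^{-1/2}$, and the second is nonnegative.

*Case 3:* $|v_a|>\frac38$. The first subtracted term is at least $\frac14$, and the second is at least $-\frac18$.

In all cases (5) is at most $\frac12-\Omega(N^{-1/2})+\ell^2(7/8)^N$. Take $N$ to be a sufficiently large constant times $\log\ell$, rounded to an odd integer. ∎

Together with Lemma 2, these two theorems prove the left inequalities of Theorem 1.

## 4 Properties of Consistent Models

We now consider arbitrary consistent models, with no assumption on margins, radii or dimension.

### 4.1 Score Differences

As in classical inversive geometry, we divide the score of a ball by its radius. For a center $\nu_a$ and a nonzero *signed radius* $r_a$, put

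$$\sigma_a(\mu)=r_a-\|\mu-\nu_a\|^2/r_a.$$

This is positive inside the ball if $r_a>0$, and positive outside the ball if $r_a<0$.

**Lemma 5** *Suppose that either (i) $r_ar_b>0$ and $\|\nu_a-\nu_b\|<r_b-r_a$, or (ii) $r_a>0>r_b$ and $\|\nu_a-\nu_b\|>r_a-r_b$. Then there are $w>0$ and $o\in\mathbb R^{d+1}$ such that*

$$\sigma_b(\mu)-\sigma_a(\mu)=w\|(\mu,0)-o\|^2>0\qquad\text{for all }\mu\in\mathbb R^d.$$

*Proof:* In both cases $w=1/r_a-1/r_b$ is positive. Completing the square gives $\sigma_b-\sigma_a=w\|\mu-\bar\nu\|^2+\kappa$ for some $\bar\nu$, where

$$\kappa=\frac{(r_b-r_a)^2-\|\nu_a-\nu_b\|^2}{r_b-r_a}.$$

In both cases $\kappa>0$. Take $o=(\bar\nu,\sqrt{\kappa/w})$. ∎

Score differences along constraints are thus weighted squared distances to fixed points. The following theorem approximates all such distances at once, for every input.

**Theorem 6 (Narayanan and Nelson [8])** *Let $0<\eta<1$ and $M\ge2$, and let $X\subset\mathbb R^d$ have at most $M$ points. There is a map $\Phi:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(\eta^{-2}\log M)$ such that, for all $o\in X$ and all $x\in\mathbb R^d$,*

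$$\|x-o\|\le\|\Phi(x)-\Phi(o)\|\le(1+\eta)\|x-o\|.$$

### 4.2 Reduction to Series-Parallel Orders

Let $P$ be a hierarchy on a set $V$ of $L\ge2$ labels. A *split tree* for $P$ is a binary tree of nonempty subsets of $V$. Its root is $V$, its leaves are singletons, and each internal node is partitioned into its two children. Each internal node has one of two kinds.

- At a *parallel* node, no label of one child is comparable with a label of the other.
- At a *series* node, the children are called lower and upper, and no label of the upper child implies a label of the lower child.

Split trees are decomposition trees [9] of series-parallel orders extending $P$. By induction from the root, every node $C$ is *convex*: if $a\prec b\prec c$ with $a,c\in C$, then $b\in C$.

A labelling $\mathbf z$ *follows* a split tree if, at every series node, it is identically $0$ on the lower child or identically $1$ on the upper child. For a distribution $D$ on the legal labellings of $P$, define

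$$\operatorname{sp}(P,D)=\min_T\ \mathbb E_{\mathbf y\sim D}\ \min_{\mathbf z\text{ follows }T}\Delta(\mathbf y,\mathbf z).$$

To treat exclusions as well, fix an upward closed set $W\subseteq V$, possibly empty, and negate its labels. A relation $a\prec b$ is unchanged if both labels are outside $W$, is reversed if both are inside, and becomes an exclusion if only $b$ is inside. Let $G_n$ consist of $n$ disjoint copies of the resulting HEX graph. Let $D_n$ label the copies by independent draws $\mathbf y^1,\dots,\mathbf y^n\sim D$, negated on $W$.

**Theorem 7** *With an absolute implied constant,*

$$\operatorname{err}(G_n,D_n)\ge\operatorname{sp}(P,D)-O\Big(\frac{L^2\log(nL)}{\sqrt n}\Big).$$

*Proof:* Fix a consistent model and an embedding. We divide the embedded inputs into few types, attach a split tree to each type and copy, and show that the type reveals little about most copies.

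*Step 1: Normalization.* Number the labels of $G_n$ so that numbers increase along implications. If the $i$-th ball is nonempty, increase its radius by $i\xi$. Only finitely many inputs are embedded, so for small $\xi>0$ no prediction changes and no embedded input lies on a boundary. Disjoint balls stay disjoint, and the required containments between nonempty balls become strict.

Give each nonempty ball a negative signed radius if its label is in $W$, and a positive one otherwise. After undoing the negations, the prediction for such a label is $z_a=\mathbf 1[\sigma_a>0]$.

Call $e=(a,b)$ an *edge* if $a\prec b$ in one copy of $P$ and both balls are nonempty. There are at most $nL^2$ edges. By Lemma 5,

$$f_e(\mu):=\sigma_b(\mu)-\sigma_a(\mu)=w_e\|(\mu,0)-o_e\|^2>0.$$

*Step 2: Types.* Apply Theorem 6 to the points $o_e$ with $\eta=1/(6L^2)$. Put $g_e(\mu)=w_e\|\Phi(\mu,0)-\Phi(o_e)\|^2$, so that

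$$(1-2\eta)g_e\le f_e\le g_e. \tag{6}$$

The *type* of an embedded input is the list of signs of $g_e-\lambda g_{e'}$, over all edges $e,e'$ and all $\lambda\in\{0,\eta,2\eta,\dots,1\}$. Each of these functions is affine in the vector $(\Phi,\|\Phi\|^2)\in\mathbb R^{d'+1}$, where $d'=O(L^4\log(nL))$. A family of $M$ affine functions on $\mathbb R^{d'+1}$ has at most $(2M+1)^{d'+1}$ sign patterns. Hence

$$\log(\text{number of types})=O\big(L^4\log^2(nL)\big). \tag{7}$$

*Step 3: Trees.* Fix a type and a copy. We construct one split tree that is followed by the predictions for all inputs of this type.

The labels outside $W$ with empty balls form a downward closed set on which $\mathbf z=0$. Those inside $W$ with empty balls form an upward closed set on which $\mathbf z=1$. Remove these two sets by series splits, omitting any split with an empty side. Decompose each by repeatedly splitting off a minimal label as a lower child.

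Now let $C$ be a set of at least two remaining labels. If its comparability graph is disconnected, split it in parallel. Otherwise let $e^*$ maximize $g_e$ among the edges inside $C$. The same $e^*$ can be used throughout the type.

For each edge $e$ inside $C$, the ratio $g_e/g_{e^*}\in(0,1]$ varies by at most $\eta$ over the type. By (6), $f_e/g_{e^*}$ varies by at most $3\eta$. Any $a,b\in C$ are joined by a path of fewer than $L$ edges inside $C$. Summing along the path with signs shows that

$$(\sigma_b-\sigma_a)/g_{e^*}\quad\text{varies over the type by less than }3\eta L=\tfrac1{2L}. \tag{8}$$

At one reference input of the type, sort the values $\sigma_a/g_{e^*}$ for $a\in C$. Their range has length at least $f_{e^*}/g_{e^*}\ge\frac12$. So two consecutive values differ by at least $\frac1{2L}$. Split $C$ at this gap into a lower part $C_0$ and an upper part $C_1$.

By (8), we have $\sigma_a<\sigma_b$ for all $a\in C_0$, all $b\in C_1$ and all inputs of the type. Since $\sigma$ increases along $\prec$, this is a series split. Moreover, every prediction for this type is $0$ throughout $C_0$ or $1$ throughout $C_1$. Recursing completes the tree.

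*Step 4: Averaging.* We finish with the standard direct-sum argument from information theory. Let $\Theta$ be the type of the random embedded input, and let $T_{i,\Theta}$ be its tree for copy $i$. The loss on that copy is at least

$$\min\{\Delta(\mathbf y^i,\mathbf z):\mathbf z\text{ follows }T_{i,\Theta}\}\in[0,1].$$

If $\mathbf y^i$ and $\Theta$ were independent, this quantity would have expectation at least $\operatorname{sp}(P,D)$. By Pinsker's inequality, its true expectation is at least $\operatorname{sp}(P,D)-\sqrt{I(\mathbf y^i;\Theta)/2}$.

The $\mathbf y^i$ are independent, so $\sum_iI(\mathbf y^i;\Theta)\le H(\Theta)$. Average over $i$, use concavity of the square root, and bound $H(\Theta)$ by (7). ∎

## 5 A Hard Label Graph

### 5.1 Construction

Fix $\beta\in(0,\frac12]$. Choose $\rho\in(0,\frac12)$ whose binary entropy in bits satisfies $H_2(\rho)\le\beta/4$. Let $m$ be sufficiently large in terms of $\beta$, and let $t$ be an integer with $1\le t\le2\sqrt{m/\log m}$. Put

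$$k=\lceil(4/\rho)\log m\rceil,\qquad\Lambda=2^{\beta m}.$$

The labels of $P$ are the sets $S\subseteq[2m]$ with $m\le|S|<m+t$, ordered by inclusion. Their number satisfies $\Lambda<L\le4^m$.

To sample from $D$, select each $k$-subset of $[2m]$ independently with probability $1-2^{-1/\binom mk}$. Set $y_S=1$ exactly when $S$ contains a selected set. This labelling is legal. Random monotone formulas with terms of logarithmic width were used by Blum, Burch and Langford [10] for lower bounds on weak learning.

Write $Y_S=2y_S-1$. We first show that constant predictions are nearly useless on any large fixed set of labels.

**Lemma 8** *If $J\subseteq V$ and $|J|\ge m^2\sqrt\Lambda$, then $\mathbb E\big|\sum_{S\in J}Y_S\big|=O(|J|\,kt/m)$.*

*Proof:* Let $\theta(s)=\binom sk/\binom mk$. Then $\Pr[y_S=0]=2^{-\theta(|S|)}$. Since $kt=o(m)$,

$$1\le\theta(|S|)\le\Big(1+\frac t{m-k}\Big)^k=1+O(kt/m).$$

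Hence $|\mathbb EY_S|=O(kt/m)$. Counting the $k$-sets contained in $S$ or in $S'$ gives

$$\operatorname{Cov}(Y_S,Y_{S'})=4\cdot2^{-\theta(|S|)-\theta(|S'|)}\big(2^{\theta(|S\cap S'|)}-1\big)\le2^{\theta(|S\cap S'|)}-1.$$

Suppose $|S\triangle S'|>2\rho m$. Then $|S\cap S'|\le m+t-\rho m\le(1-\rho/2)m$. It follows that $\theta(|S\cap S'|)\le(1-\rho/2)^k\le m^{-2}$, so the covariance is at most $m^{-2}$.

For each $S$, at most $2^{2mH_2(\rho)}\le\sqrt\Lambda$ sets $S'$ have $|S\triangle S'|\le2\rho m$. The variance of the sum is therefore at most $|J|\sqrt\Lambda+|J|^2/m^2\le2|J|^2/m^2$. Combining the bounds on the mean and variance proves the claim. ∎

### 5.2 Limitations of Split Trees

Fix a split tree $T$. Call a node *large* if it has more than $\Lambda$ labels. A *piece* is a node that is not large but whose parent is large. The pieces partition $V$.

The next lemma separates a labelling that follows $T$ into a few constant intervals and a remainder made of mutually incomparable pieces.

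**Lemma 9** *There is a linear ordering of $V$, depending only on $T$, with the following property. For every $\mathbf z$ that follows $T$, there is $\mathbf z^*\in\{0,1,*\}^V$ such that:*

1. *$z^*_a=z_a$ whenever $z^*_a\ne*$;*
2. *$\mathbf z^*$ has at most $9L/\Lambda$ constant runs in the ordering;*
3. *the set $K=\{a:z^*_a=*\}$ is a union of pieces, and labels in different pieces of $K$ are incomparable.*

*Proof:* The large nodes form a rooted subtree. Its leaves are disjoint large sets, so it can be partitioned into at most $L/\Lambda$ descending paths.

For each path, consider the pieces whose parent lies on it, and sort them into three lists: lower children of series nodes, upper children of series nodes, and children of parallel nodes. Order each list by depth. Concatenate all lists, keeping the labels of each piece together. This defines the ordering.

Given $\mathbf z$, assign states to the nodes from the top down, starting with state $*$ at the root.

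- A node with state $0$ or $1$ passes its state to both children.
- A parallel node with state $*$ passes $*$ to both children.
- A series node with state $*$ gives its lower and upper children the states $(*,1)$ if $\mathbf z$ is identically $1$ on the upper child, and $(0,*)$ otherwise.

Let $z^*_a$ be the state of the piece containing $a$. Property 1 holds because $\mathbf z$ follows $T$. If two distinct pieces have state $*$, both children of their lowest common ancestor have state $*$. That ancestor is therefore parallel, which gives property 3.

On each path, the nodes with state $*$ form an initial segment, possibly empty. If a piece hangs from a node of this segment other than the last, its sibling has state $*$. The piece then has state $0$, $1$ or $*$ according to whether it is in the first, second or third list. The last node of the segment contributes pieces of at most one state to each list. All pieces hanging from later nodes share one state. Thus each list has at most three runs, which gives property 2. ∎

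We bound the remainder by combining Lubell's random chain argument [11] with the edge-isoperimetric inequality for the cube [12]. The latter states that a set $C$ of cube vertices spans at most $\frac12|C|\log_2|C|$ cube edges.

**Lemma 10** *Every set $K$ as in Lemma 9 satisfies*

$$\frac{|K|}L\le\frac1{(1-\beta)t}+\frac{4t}m.$$

*Proof:* Let $M=\binom{2m}m$. Each of the $t$ layers of $P$ has size at most $M$ and at least

$$M\prod_{i=1}^{t-1}\Big(1-\frac{2i-1}{m+i}\Big)\ge\Big(1-\frac{t^2}m\Big)M\ge\frac M2.$$

Choose a chain through the layers by taking prefixes of a uniformly random permutation of $[2m]$. Each label lies on the chain with probability at least $1/M$. Each cube edge between consecutive layers is used with probability at most $2/(mM)$.

The chain meets at most one piece of $K$. By convexity, it meets that piece in consecutive labels. So the number of its labels in $K$ is at most one plus the number of its edges lying inside pieces of $K$.

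Each piece has at most $2^{\beta m}$ labels, so the pieces of $K$ span at most $\beta m|K|/2$ cube edges in total. Taking expectations gives

$$|K|/M\le1+\beta|K|/M.$$

Hence $|K|\le M/(1-\beta)$. Divide by $L\ge t(1-t^2/m)M$, and use $1/(1-x)\le1+2x$ for $0\le x\le\frac12$. ∎

**Proposition 11** *The hierarchy and distribution of Section 5.1 satisfy*

$$1-2\operatorname{sp}(P,D)\le\frac1{(1-\beta)t}+O_\beta\Big(\frac{t\log m}m\Big).$$

*Proof:* Fix $T$ and put $b=\lceil m^2\sqrt\Lambda\rceil$. Cut the ordering of Lemma 9 into consecutive blocks $J$ with sizes between $b$ and $2b$. These blocks do not depend on $\mathbf y$.

Let $\mathbf z$ follow $T$. At most $9L/\Lambda$ blocks are nonconstant under $\mathbf z^*$. For large $m$, they contain at most $18bL/\Lambda\le L/m$ labels. Every other block either lies in $K$ or has $\mathbf z$ constant. Therefore

$$1-2\Delta(\mathbf y,\mathbf z)=\frac1L\sum_SY_S(2z_S-1)\le\frac1m+\frac{|K|}L+\frac1L\sum_J\Big|\sum_{S\in J}Y_S\Big|.$$

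After applying Lemma 10, the right side does not depend on $\mathbf z$. Maximize over $\mathbf z$, take the expectation over $\mathbf y$, and apply Lemma 8 to each block. ∎

### 5.3 Completing the Lower Bound

*Proof of Theorem 1:* Only the right inequalities remain. Choose $\beta\in(0,\frac12]$ with $1/(1-\beta)\le1+\varepsilon$. By enlarging $C_\varepsilon$, we may assume that $\ell$ is large in terms of $\varepsilon$. Put

$$m=\Big\lfloor\frac{\log_2\ell}{16}\Big\rfloor,\qquad h'=\min\Big\{h,\Big\lfloor\sqrt{m/\log m}\Big\rfloor\Big\}.$$

For hierarchies, take $t=h'$ and $W=\emptyset$. For HEX graphs, take $t=2h'$ and let $W$ be the top $h'$ layers. In both cases $G_n$ has height $h'\le h$.

We have $L\le\ell^{1/8}$. With $n=\lfloor\ell/L\rfloor$, the error term in Theorem 7 is $O(\ell^{-1/8})$. Add fewer than $L$ isolated labels, always false, to obtain exactly $\ell$ labels. This lowers the loss by at most $L/\ell$.

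By Theorem 7 and Proposition 11, the advantage is at most

$$\frac{1+\varepsilon}t+O_\varepsilon\Big(\frac{t\log m}m\Big).$$

The second term is $O_\varepsilon(\sqrt{\log m/m})$, and $1/h'\le1/h+O(\sqrt{\log m/m})$. Since $m=\Theta(\log\ell)$, both inequalities follow. ∎

## 6 Conclusion

For every fixed height, we have determined the limiting worst-case Hamming loss of consistent ball models. The convex constraints of [2] attain it. For hierarchies, the optimal guarantee is achieved by predicting one antichain exactly and holding every other label constant.

The obstruction comes from using one quadratic form for all labels while demanding consistency everywhere. It disappears when each label has its own form, by a construction in the spirit of order embeddings [13]. Let $I(a)$ consist of $a$ and the labels it implies, and let $X(a)$ consist of the labels excluded by a member of $I(a)$. Define

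$$s_a(\mu)=1-5\sum_{b\in I(a)}(\mu_b-1)^2-5\sum_{b\in X(a)}\mu_b^2.$$

An implication $a\prec b$ gives $s_a\le s_b$. For an exclusion $\{a,b\}$, both scores can be nonnegative only if $\mu_a$ is within $1/\sqrt5$ of both $0$ and $1$, which is impossible. At $\mu=\mathbf y$, every prediction is correct.

Two questions remain open. One is how many distinct quadratic forms are needed for small worst-case loss. The other is the exact order of the advantage for unrestricted height, where our bounds differ by a factor of $\sqrt{\log\log\ell}$.
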